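\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Id}{\mathbf{I}_d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{The Fisher Preconditioner Is Harder to Learn than the Covariance: Sharp Query Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
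Markov chain Monte Carlo algorithms are often preconditioned with an estimate of the target covariance or of the Fisher matrix, the expected Hessian of the potential. Existing guarantees are worse for the Fisher matrix, and the gap has been attributed to the analysis. We show that there is an intrinsic gap and determine its size. For a target in $\RR^d$ with condition number $\kappa$, learning the Fisher matrix to constant relative accuracy takes $\kappa^{1/2-1/(d+1)}$ evaluations of the potential and its gradient. This many are both necessary and sufficient, up to factors polynomial in $d$ and $\log\kappa$. The covariance needs only polynomially many in $d$ and $\log\kappa$. For relative accuracy $\Delta$ the cost is $(\sqrt\kappa/\Delta^2)^{(d-1)/(d+1)}$, whenever this dominates the usual Monte Carlo cost $\Delta^{-2}$. The optimal algorithm approximates the level sets of the potential by polytopes and uses them to importance sample lines. In contrast, an estimator that sees the potential only at independent draws from the target needs order $\kappa$ draws.
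\end{abstract}

\section{Introduction}

Let $\pi\propto\exp(-U)$ be a target distribution on $\RR^d$ whose potential $U$ is $m$-strongly convex and $L$-smooth, with condition number $\kappa=L/m$. Two matrices are in common use as preconditioners for sampling from $\pi$. One is the inverse of the covariance $\Sigma_\pi$ \cite{haario}. The other is the \emph{Fisher matrix} \cite{titsias}
\[
\Ff:=\EE_\pi[\nabla U\nabla U^\top]=\EE_\pi[\nabla^2U].
\]
They agree when $\pi$ is Gaussian. In general, both have to be learned.

Hird, Maire and Negrea \cite{hmn} bound the cost of learning each matrix from the output of a Markov chain. Their bounds for $\Ff$ carry extra powers of $\kappa$. They suggest that this comes from their proof and not from the learning tasks themselves \cite[Appendix B]{hmn}. To compare the tasks one has to allow every algorithm, which leads to the following question:
\begin{center}
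\emph{How many evaluations of the target are needed to learn the Fisher preconditioner,\\ and are they more than the covariance needs?}
\end{center}

We rescale so that $m=1$ and take the mode to be known. Let $\mathcal C_{d,\kappa}$ be the class of $1$-strongly convex potentials with $\kappa$-Lipschitz gradient, $U(0)=0$ and $\nabla U(0)=0$. A \emph{query} at $x$ returns $U(x)$ and $\nabla U(x)$.

\begin{defn}\label{def:Q}
For $\Delta\in(0,1/2]$, let $Q_\Ff(d,\kappa,\Delta)$ be the least $Q$ for which a randomised adaptive algorithm, making at most $Q$ queries, outputs $\widehat\Ff$ with
\begin{equation}\label{eq:good}
\|\Ff^{-1/2}\widehat\Ff\Ff^{-1/2}-\Id\|\le\Delta\quad\text{with probability at least }2/3
\end{equation}
for every $U\in\mathcal C_{d,\kappa}$. Define $Q_\Sigma(d,\kappa,\Delta)$ in the same way, with $\Sigma_\pi$ in place of $\Ff$.
\end{defn}

Condition \eqref{eq:good} is the notion of a good estimate used in \cite{hmn}, where $\Delta=1/2$ is shown to be enough for preconditioning. It is known that $Q_\Sigma(d,\kappa,1/2)\le\poly(d,\log\kappa)$ \cite{lv}. Theorem \ref{thm:main} shows that
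\[
Q_\Ff(d,\kappa,1/2)=\kappa^{\frac12-\frac1{d+1}}\quad\text{up to factors of }\poly(d,\log\kappa).
\]
So the cost is about $\kappa^{1/6}$ in the plane and $\kappa^{1/4}$ in three dimensions, and it approaches $\sqrt\kappa$ as $d$ grows. The theorem also gives the dependence on $\Delta$. Theorem \ref{thm:coarse} shows that the difficulty persists for very crude approximations of the single number $\tr\Ff$. Proposition \ref{prop:samples} shows that estimators based on draws from $\pi$ cannot reach the optimal cost.

\subsection{Related Work}

The best guarantee for learning $\Ff$ that we know of is \cite[Theorem 10]{hmn}. It uses $\tilde O(d^2\kappa L_\Ff^{3/2})$ evaluations, where $L_\Ff$ is the smoothness constant after preconditioning with $\Ff$. As $L_\Ff$ can be of order $\kappa$, the worst case is $\kappa^{5/2}$. Empirical Fisher matrices are also used in \cite{titsias,seyboldt,zhu}. We know of no earlier query lower bound for $\Ff$ that is polynomial in $\kappa$ in fixed dimension.

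Much more is known about the covariance. Lov\'asz and Vempala \cite{lv} sample, round and integrate log-concave functions at a cost polylogarithmic in their conditioning. See \cite{hofgard,liu} for recent work on mass matrix estimation and rounding. In fixed dimension $d\ge2$, sampling takes $\Theta(\log\kappa)$ queries \cite{chewi}. The surface area of a convex body, which corresponds to the first moment of $\|\nabla U\|$, can be approximated in polynomial time \cite{dgh}. Our lower bounds show that the second moment behaves differently.

In statistics, Donoho \cite{donoho} showed that Fisher information admits only one-sided nonparametric confidence bounds, and \cite{score} separates learning a distribution from learning its score. Those results concern samples, whereas our algorithms choose where to evaluate $U$.

Our proofs use several existing ideas. The polytope approximation is that of Bronshtein and Ivanov \cite{bi}; see also Dudley \cite{dudley}. Following a deterministic approximation by Monte Carlo, and proving lower bounds by cutting off small caps, are established methods for integrating convex functions \cite{knp} and computing volumes in low dimension \cite{cag}. Lemma \ref{lem:tv} is a stopping set argument for Poisson processes, as in \cite{zuyev}. The new ingredients are the pointwise comparison of slopes in Proposition \ref{prop:envelope} and the potential \eqref{eq:hard}, in which a soft wall hides a stiff one.

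\subsection{Notation}

Throughout, $d\ge2$ and $\kappa\ge4$. We write $\|\cdot\|$ for the Euclidean and operator norms, $B$ for the closed unit ball, $\sigma$ for the uniform probability measure on the unit sphere, and $\Pi_K$ for the projection onto a closed convex set $K$. We set $K_t:=\{U\le t\}$ and $Z:=\int e^{-U}$. For $M\succ0$, the constants $m_M$, $L_M$ and $\kappa_M$ are those of the pushforward of $\pi$ by $M^{1/2}$. The letters $c,C$ denote positive universal constants, which may change between lines.

Define
\[
\ell:=d\log(\kappa/\Delta),\qquad n:=\Big(\frac{\sqrt\kappa}{\Delta^2}\Big)^{\frac{d-1}{d+1}},\qquad \eta:=\Big(\frac{\sqrt\kappa}{\Delta^2}\Big)^{-\frac2{d+1}},
\]
so that
\begin{equation}\label{eq:balance}
n=\eta^{-(d-1)/2}=\eta\sqrt\kappa/\Delta^2.
\end{equation}
The symbols $O^*,\Omega^*,\Theta^*$ hide factors of $\ell^C$. In particular they hide nothing exponential in $d$.

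\section{Learning Algorithms}\label{sec:alg}

Condition \eqref{eq:good} is unchanged by affine changes of coordinates. We first spend $O^*(1)$ queries to pass to \emph{rounded coordinates} (Lemma \ref{lem:round}), in which
\begin{equation}\label{eq:round}
B\subset K_1,\qquad K_t\subset4d^{3/2}tB\ \ (t\ge1),\qquad \nabla U\text{ is $2\kappa$-Lipschitz},\qquad\min U=0.
\end{equation}
This section uses these coordinates. With $C_0$ a large universal constant, set
\[
T:=\lceil C_0\ell\rceil,\qquad R:=4d^{3/2}(T+1),\qquad G:=2\sqrt{\kappa T},\qquad\gamma:=25R\eta.
\]
Then $K_{T+1}\subset RB$. Also $\|\nabla U\|^2\le4\kappa U$, so $\|\nabla U\|\le G$ on $K_T$.

Fix a unit vector $\theta$, and write $x^\perp$ for the projection of $x$ onto $\theta^\perp$. For $y\in\theta^\perp$ and $t\ge0$, the set
\[
\{r\in\RR:\ U(y+r\theta)>t\text{ and }\partial_\theta U(y+r\theta)>0\}
\]
is a half-line $(r_t(y),\infty)$, so its endpoint can be found by bisection. Define the \emph{exit slope}
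\[
w_t(y):=\partial_\theta U(y+r_t(y)\theta).
\]
This is the slope of $U$ where the line $y+\RR\theta$ leaves $K_t$, and it is zero if the line misses $K_t$. It is nondecreasing in $t$. Let $l_t(y)$ be the length of the chord of $K_t$ on this line. Substituting $t=U(y+r\theta)$ on each line gives
\begin{equation}\label{eq:lines}
\mu(\theta):=\EE_\pi\big[(\partial_\theta U)_+^2\mathbf 1_{U\le T}\big]=\frac1Z\int_0^Te^{-t}\int_{\theta^\perp}w_t(y)\,dy\,dt.
\end{equation}
The same identity holds with $T=\infty$. Up to a negligible tail, $\theta^\top\Ff\theta=\mu(\theta)+\mu(-\theta)$.

We estimate \eqref{eq:lines} by importance sampling. When $\gamma\le1/d$ we first find polytopes with
\begin{equation}\label{eq:sandwich}
P_j\subset K_j\subset(1+\gamma)P_j,\qquad j=1,\dots,T+1.
\end{equation}
For $1\le j\le T$, let $\bar w_j(y)$ be the maximum of $\langle g,\theta\rangle$ over all pairs $(x,g)$ with
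\begin{equation}\label{eq:feasible}
x\in(1+\gamma)P_j,\qquad x^\perp=y,\qquad\|g\|\le G,\qquad\langle g,z-x\rangle\le1\ \text{ for all }z\in P_{j+1}.
\end{equation}
Set $\bar w_j(y)=0$ if there is no such pair. The function $\bar w_j$ is nonnegative and upper semicontinuous, and evaluating it needs no further queries.

\begin{prop}\label{prop:envelope}
For all $y\in\theta^\perp$ and $1\le j\le T$,
\[
w_j(y)\le\bar w_j(y)\le(1+2\gamma GR)\,w_{j+1}\Big(\frac y{1+\gamma}\Big).
\]
\end{prop}

For a proof see Section \ref{pf:envelope}. Let $\bar I:=\int_0^Te^{-t}\int\bar w_{\lceil t\rceil}(y)\,dy\,dt$ and $\lambda:=1+1/d$.

\begin{alg}[One estimate of $\mu(\theta)$]\label{alg:draw}\leavevmode
\begin{enumerate}
\item If $\gamma\le1/d$, draw $(t,y)\in(0,T]\times\theta^\perp$ with density $e^{-t}\bar w_{\lceil t\rceil}(y)/\bar I$ and output
\[
\xi=\frac{\bar I}Z\,\frac{w_t(y)}{\bar w_{\lceil t\rceil}(y)}.
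\]
\item If $\gamma>1/d$, draw $X\sim\pi$ and an independent standard exponential variable $E$. Set $t=U(X)+E$ and $y=X^\perp$. Output $\xi=0$ unless $1\le t\le T+1$, in which case output
\[
\xi=\frac{e\lambda^{d-1}\,w_{t-1}(\lambda y)}{\max\{l_t(y),\,2/(d+1)\}}.
\]
\end{enumerate}
\end{alg}

\begin{prop}\label{prop:draw}
In both cases $\EE\xi=\mu(\theta)$ and $0\le\xi\le O^*(1+\eta\sqrt\kappa)\,\theta^\top\Ff\theta$.
\end{prop}

For a proof see Section \ref{pf:draw}. The full matrix is recovered from finitely many directions.

\begin{alg}[Fisher preconditioner learning]\label{alg:learn}\leavevmode
\begin{enumerate}
\item Pass to rounded coordinates. If $\gamma\le1/d$, find the polytopes \eqref{eq:sandwich} and estimate $Z$.
\item Set $M=2\kappa\Id$ and repeat the following $\lceil C\ell\rceil$ times.
\begin{enumerate}
\item Use Algorithm \ref{alg:draw} to estimate $v^\top\Ff v$ to relative error $\Delta/(8d)$, for each nonzero $v=M^{-1/2}(e_i\pm e_j)$.
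\item By polarisation, form a symmetric estimate $\widehat H$ of $M^{-1/2}\Ff M^{-1/2}$.
\item Replace $M$ by $M^{1/2}(\widehat H+\frac\Delta8\Id)M^{1/2}$.
\end{enumerate}
\item Output $M$, expressed in the original coordinates.
\end{enumerate}
\end{alg}

\section{Main Results}

The first result shows that Algorithm \ref{alg:learn} is optimal.

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that, for all $d\ge2$, $\kappa\ge4$ and $\Delta\in(0,1/2]$, the following hold with $n=(\sqrt\kappa/\Delta^2)^{(d-1)/(d+1)}$ and $\ell=d\log(\kappa/\Delta)$.
\begin{enumerate}
\item (Upper Bound) $Q_\Ff(d,\kappa,\Delta)\le\ell^C(n+\Delta^{-2})$.
\item (Lower Bound) $Q_\Ff(d,\kappa,\Delta)\ge\ell^{-C}n-\Delta^{-2}$.
\end{enumerate}
In particular, $Q_\Ff(d,\kappa,1/2)=\Theta^*\big(\kappa^{1/2-1/(d+1)}\big)$.
\end{thm}

For a proof see Sections \ref{pf:upper} and \ref{pf:lower}. The term $\Delta^{-2}$ is the ordinary Monte Carlo cost, and $Q_\Sigma=O^*(\Delta^{-2})$ by \cite{lv}. Thus $n$ measures the additional price of the Fisher matrix. It exceeds $\Delta^{-2}$ exactly when $\Delta>\kappa^{-(d-1)/8}$.

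One might hope that a much rougher estimate of $\Ff$ is cheap. The second result rules this out. Here $\Omega^*$ hides powers of $d\log\kappa$.

\begin{thm}\label{thm:coarse}
Suppose an algorithm makes at most $Q\ge1$ queries and, for every $U\in\mathcal C_{d,\kappa}$, outputs $\hat f$ with $\tr\Ff\le\hat f\le A\tr\Ff$ with probability at least $2/3$. Then
\[
A=\Omega^*\big(\sqrt\kappa\;Q^{-(d+1)/(d-1)}\big).
\]
\end{thm}

For a proof see Section \ref{pf:coarse}. With $\poly(d,\log\kappa)$ queries, the Fisher information can therefore be located only within a factor $\Omega^*(\sqrt\kappa)$. Rounding alone already achieves $O^*(\sqrt\kappa)$, as shown at the end of Section \ref{pf:draw}.

Both lower bounds remain true for $C^\infty$ potentials and queries that return derivatives of every order. See the Remark in Section \ref{pf:coarse}.

\section{Application to Existing Estimators}

The estimator analysed in \cite{hmn} is $\widehat\Ff=N^{-1}\sum_t\nabla U(X_t)\nabla U(X_t)^\top$. There, $\{X_t\}_{t=1}^N$ is \emph{$\sqrt N\varepsilon$-approximately IID}, meaning that its law is within $\sqrt N\varepsilon$ of $\pi^{\otimes N}$ in the Wasserstein-2 distance. The next result describes the limits of this approach.

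\begin{prop}\label{prop:samples}\leavevmode
\begin{enumerate}
\item With $N\ge3d(d+2)L_\Ff/\Delta^2$ IID draws, $\widehat\Ff$ satisfies \eqref{eq:good}. Moreover $L_\Ff\le\kappa$.
\item Let $\kappa\ge C$. Any estimator that sees only $N$ IID draws and the answers to queries at those draws, and satisfies \eqref{eq:good} on $\mathcal C_{d,\kappa}$ with $\Delta=1/2$, has $N\ge\kappa/400$.
\item Let $\kappa\ge C$. There is a target in $\mathcal C_{d,\kappa}$, with all eigenvalues of $\Sigma_\pi$ and $\Ff$ in $[1/2,10]$, with the following property. For $\varepsilon=5/\kappa$ and every large $N$, some $\sqrt N\varepsilon$-approximately IID sample makes $\widehat\Ff$ violate \eqref{eq:good} with $\Delta=1/2$.
\end{enumerate}
\end{prop}

For a proof see Section \ref{pf:samples}. In fixed dimension, then, learning $\Ff$ from draws costs $\Theta(\kappa)$, however well the chain mixes. For the target in part 3, \cite[Theorem 6]{hmn} asks for $\varepsilon$ of order $1$ to learn the covariance and of order $1/\kappa$ to learn $\Ff$. Part 3 shows that this ratio is necessary in any guarantee for $\widehat\Ff$ that covers all large $N$.

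\section{Technical Overview}

This section explains the exponent informally, ignoring powers of $\ell$. Complete proofs are in the appendices.

\subsection{Proof Sketch of Theorem \ref{thm:main} Part 1}

A wall with curvature $\kappa$ has thickness $\kappa^{-1/2}$, so draws from $\pi$ rarely land in it. A line that crosses the wall finds it by bisection. Exit slopes are at most about $\sqrt\kappa$, and $\theta^\top\Ff\theta\gtrsim1$ after rounding. Hence $\sqrt\kappa/\Delta^2$ random lines are enough.

To do better, we locate the level sets to accuracy $\eta$, at a cost of $\eta^{-(d-1)/2}$ queries. A steep wall can then hide only where consecutive level sets appear to be within $\eta$ of each other. The slope in such a place is already at least $1/\eta$, so it can exceed what we know by a factor of at most $\eta\sqrt\kappa$. Proposition \ref{prop:envelope} makes this precise separately for each direction $\theta$, as \eqref{eq:good} requires. Importance sampling now needs $\eta\sqrt\kappa/\Delta^2$ lines. Equation \eqref{eq:balance} balances the two costs.

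\subsection{Proof Sketch of Theorem \ref{thm:main} Part 2}

Surround the unit ball by a soft wall of thickness $\eta$, and put a stiff wall with curvature $\kappa$ just behind it. Almost no mass reaches the stiff wall, so $\tr\Ff\approx1/\eta$.

Now flatten a cap of the stiff wall so that it cuts through the soft one. Convexity allows this for a cap of area $p\approx\eta^{(d-1)/2}$. The covariance barely moves, but $\tr\Ff$ increases by $p\sqrt\kappa$. Finding the cap takes $1/p$ queries, and the cap matters when $p\sqrt\kappa\approx1/\eta$. This gives the exponent for constant $\Delta$. For small $\Delta$ we use a Poisson family of caps, whose intensity the algorithm is forced to estimate.

\section{Considerations for Practical Implementation}

\subsection{What if the Target Is Preconditionable?}

Suppose it is known that some unknown $M$ has $\kappa_M\le\kappa_*$. By Lemma \ref{lem:round}, the potential is $2\kappa_*$-smooth in rounded coordinates. Outside logarithms, $\kappa$ enters Algorithm \ref{alg:learn} only through this smoothness constant. Hence $\poly(d,\log\kappa)\,\kappa_*^{1/2-1/(d+1)}$ queries suffice for $\Delta=1/2$. The Fisher matrix is expensive only to the extent that the target is ill-conditioned in every coordinate system.

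\subsection{When Are the Polytopes Needed?}

At $\Delta=1/2$ the polytopes save a factor of at most about $\kappa^{1/(d+1)}$, which is bounded once $d\ge\log\kappa$. In that range the second case of Algorithm \ref{alg:draw} is already optimal up to powers of $\ell$. It needs only a sampler and line searches.

\section{Discussion}

We determined the query complexity of learning the Fisher preconditioner, up to factors polynomial in $d$ and $\log\kappa$. It is a power of $\kappa$ in every dimension $d\ge2$, while that of the covariance is polylogarithmic in $\kappa$.

The results have several limitations. We count queries, and do not bound the arithmetic needed to sample from the envelope $\bar w_j$. We have not optimised the powers of $d$, so the lower bounds are informative only when $\kappa$ exceeds a fixed power of $d$. For $\Delta<\kappa^{-(d-1)/8}$ our bounds do not match. Finally, the lower bounds concern estimating $\Ff$. They do not say that every useful preconditioner is expensive to find.

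\appendix

\section{Results Concerning Convex Bodies}

We use two published algorithms. Note that a query provides a separation oracle for every $K_t$.

\begin{fact}[Ellipsoid method {\cite[Chapters 3 and 4]{gls}}]\label{fact:gls}
Let $K$ be a convex body with a separation oracle and $rB\subset K\subset r'B$. With $\poly(d,\log(r'/r))$ calls one can find $x_0$ and an invertible $\Psi$ with
\[
x_0+\Psi B\subset K\subset x_0+2d^{3/2}\Psi B.
\]
Given $z\in2r'B$, with $\poly(d,\log(r'/r),\log(r'/\zeta))$ calls one can find a point of $K$ within $\zeta$ of $\Pi_Kz$.
\end{fact}

\begin{fact}[\cite{lv}]\label{fact:lv}
Let $U\in\mathcal C_{d,\kappa}$ and $\zeta\in(0,1/2)$. With $\poly(d,\log(\kappa/\zeta))$ queries one can draw from a law within $\zeta$ of $\pi$ in total variation. With $\zeta^{-2}\poly(d,\log(\kappa/\zeta))$ queries one can estimate $Z$ to relative error $\zeta$ with probability at least $0.99$.
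\end{fact}

\begin{lem}\label{lem:round}
With $O^*(1)$ queries one can find affine coordinates in which \eqref{eq:round} holds. In these coordinates, $U$ is $2\kappa_M$-smooth for every preconditioner $M$ of the original target, and
\[
cd^{-5}\Id\preceq\Ff\preceq2\kappa\Id,\qquad\EE_\pi\big[\|\nabla U\|^2\mathbf 1_{U>t}\big]\le4\kappa\,2^d\,te^{-t/2}\quad(t\ge2).
\]
\end{lem}

\begin{proof}
In the original coordinates $\sqrt{2/\kappa}\,B\subset K_1\subset\sqrt2B$. Apply Fact \ref{fact:gls} to $K_1$ and replace $U$ by $U(x_0+\Psi\,\cdot)$. Since $x_0+\Psi B\subset K_1\subset\{x^\top Mx\le2/m_M\}$, we have $\Psi^\top M\Psi\preceq(2/m_M)\Id$. So the new potential is $2\kappa_M$-smooth. Taking $M=\Id$ gives $2\kappa$-smoothness and $\Ff\preceq2\kappa\Id$.

Let $x_*\in K_1$ be the new mode. For $t\ge1$, convexity gives $K_t\subset x_*+t(K_1-x_*)\subset4d^{3/2}tB$. It also gives $U((x+x_*)/2)\le U(x)/2$, and hence $\EE_\pi e^{U/2}\le2^d$. Together with $\|\nabla U\|^2\le4\kappa U$, this proves the tail bound. It also shows that $\EE_\pi\|X\|^2\le16d^3\,\EE_\pi(1+U)^2\le Cd^5$. Finally $\EE_\pi[\langle X,\theta\rangle\partial_\theta U]=1$ for unit $\theta$, so Cauchy--Schwarz gives $\theta^\top\Ff\theta\ge cd^{-5}$.
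\end{proof}

The next lemma is the construction of \cite{bi}, with its constants made explicit.

\begin{lem}\label{lem:poly}
If $\gamma\le1$, polytopes satisfying \eqref{eq:sandwich} can be found with $O^*(n)$ queries.
\end{lem}

\begin{proof}
Let $K=K_j$, so that $B\subset K\subset RB$. By comparing volumes, the unit sphere has an $r$-net of size at most $2d(1+2/r)^{d-1}$. So the sphere of radius $2R$ has a $\sqrt{R\gamma}$-net of size at most $2d(25R/\gamma)^{(d-1)/2}=2dn$. For each net point $z$, use Fact \ref{fact:gls} to find a point of $K$ within $\gamma/4$ of $\Pi_Kz$. Let $P$ be the convex hull of these points.

Fix a unit vector $v$ and let $x$ maximise $\langle v,\cdot\rangle$ on $K$. Choose $a\ge R$ so that $z_0=x+av$ has norm $2R$. Let $z$ be a nearest net point and $q=\Pi_Kz$. Since $\langle z-q,x-q\rangle\le0$,
\[
a\langle v,x-q\rangle\le\langle z_0-z,x-q\rangle-\|x-q\|^2\le\tfrac14\|z_0-z\|^2\le\tfrac14R\gamma.
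\]
Hence the support functions satisfy $h_P\ge h_K-\gamma/2\ge(1-\gamma/2)h_K\ge h_K/(1+\gamma)$.
\end{proof}

\begin{lem}\label{lem:caps}
Let $p\in(0,1/8]$, let $h$ satisfy $\sigma\{u_1\ge h\}=p$, and put $b:=p^{2/(d-1)}/(4d)$. Then
\[
h\ge\frac1d,\qquad\sigma\{u_1\ge h-4b\}\le ep,\qquad\sigma\{h\le u_1\le(1+1/d)h\}\ge\frac p{2d^2}.
\]
\end{lem}

\begin{proof}
Let $\alpha_0$ be a right angle. A cap of angular radius $\alpha\le\alpha_0$ has measure
\[
V(\alpha)\ \propto\ \int_0^\alpha\sin^{d-2}t\,dt=\int_0^{\sin\alpha}\frac{v^{d-2}}{\sqrt{1-v^2}}\,dv.
\]
The first integral shows that $V$ is convex and that $V(\alpha)/\alpha^{d-1}$ is nonincreasing. Rescaling $v$ in the second shows that $V(\alpha)\le\sin^{d-1}\alpha$.

Write $h=\cos\alpha$. As $V(\alpha_0)=1/2$, we have $(\alpha_0/\alpha)^{d-1}\ge4$, so $\alpha\le(1-1/d)\alpha_0$. Thus $h\ge1-\alpha/\alpha_0\ge1/d$.

Next, $\alpha'=(1+1/d)\alpha$ is at most $\alpha_0$. It satisfies $V(\alpha')\le ep$ and $h-\cos\alpha'\ge d^{-1}\sin^2\alpha\ge4b$.

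Finally, $\alpha''=(1-1/(2d^2))\alpha$ has $\cos\alpha''\le h+d^{-2}\le(1+1/d)h$. By convexity, $V(\alpha)-V(\alpha'')\ge p/(2d^2)$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:envelope}}\label{pf:envelope}

For the first inequality we may assume that the line meets $K_j$. Let $x=y+r_j(y)\theta$ and $g=\nabla U(x)$. Then $U(x)=j$ and $\|g\|\le G$. For $z\in P_{j+1}$, convexity gives $\langle g,z-x\rangle\le U(z)-j\le1$. So $(x,g)$ satisfies \eqref{eq:feasible}.

For the second, let $(x,g)$ be any pair satisfying \eqref{eq:feasible} and put $x'=x/(1+\gamma)\in K_j$. Let $z=x'+a\theta$, with $a>0$, be the point where the line through $x'$ leaves $K_{j+1}$. Then $z'=z/(1+\gamma)\in P_{j+1}$, and so
\[
a\langle g,\theta\rangle=\langle g,z'-x\rangle+\gamma\langle g,z'\rangle+\gamma\langle g,x'\rangle\le1+2\gamma GR.
\]
On the other hand, convexity gives
\[
1\le U(z)-U(x')\le a\,\partial_\theta U(z)=a\,w_{j+1}\big(y/(1+\gamma)\big).
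\]
Eliminating $a$ proves the claim.\qed

\subsection{Proof of Proposition \ref{prop:draw}}\label{pf:draw}

\paragraph{The case $\gamma\le1/d$.} We have $w_t\le w_{\lceil t\rceil}\le\bar w_{\lceil t\rceil}$. So $0\le\xi\le\bar I/Z$, and $\EE\xi=\mu(\theta)$ by \eqref{eq:lines}. For $t\in(0,T]$, Proposition \ref{prop:envelope} and $\lceil t\rceil+1\le t+2$ give
\[
\int\bar w_{\lceil t\rceil}\le(1+2\gamma GR)(1+\gamma)^{d-1}\int w_{t+2}.
\]
Using $(1+\gamma)^{d-1}\le e$ and \eqref{eq:lines} with $T=\infty$,
\[
\bar I\le e^3(1+2\gamma GR)\int_0^\infty e^{-t}\int w_t(y)\,dy\,dt\le e^3(1+2\gamma GR)\,Z\,\theta^\top\Ff\theta.
\]
The claim follows, since $\gamma GR=O^*(\eta\sqrt\kappa)$.

\paragraph{The case $\gamma>1/d$.} The pair $(X,t)$ has density $Z^{-1}e^{-t}\mathbf 1_{U(x)\le t}$. So $(y,t)$ has density $Z^{-1}e^{-t}l_t(y)$.

Suppose $t\ge1$ and $w_{t-1}(\lambda y)>0$. Then some $x\in K_t$ has $x^\perp=\lambda y$. Since $B\subset K_t$, the set $K_t$ contains the ball $x/\lambda+B/(d+1)$, and so $l_t(y)\ge2/(d+1)$. The denominator of $\xi$ therefore equals $l_t(y)$ whenever the numerator is nonzero, and
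\[
\EE\xi=\frac1Z\int_1^{T+1}e^{-(t-1)}\int\lambda^{d-1}w_{t-1}(\lambda y)\,dy\,dt=\mu(\theta).
\]
Also $\xi\le e^2G(d+1)/2=O^*(\sqrt\kappa)$. This proves the claim, because $\theta^\top\Ff\theta=\Omega^*(1)$ by Lemma \ref{lem:round} and $\eta>1/(25Rd)=\Omega^*(1)$.\qed

\medskip
The identity $\EE\xi=\mu(\theta)$ and the bound $\xi=O^*(\sqrt\kappa)$ in the second case do not depend on $\gamma$. With Lemma \ref{lem:round}, they show that $\Omega^*(1)\Id\preceq\Ff\preceq O^*(\sqrt\kappa)\Id$ in rounded coordinates.

\subsection{Proof of Theorem \ref{thm:main} Part 1}\label{pf:upper}

Put $\Delta':=\Delta/(8d)$. Step 1 of Algorithm \ref{alg:learn} costs $O^*(n+\Delta^{-2})$ queries, by Lemmas \ref{lem:round} and \ref{lem:poly} and Fact \ref{fact:lv}, where $Z$ is estimated to relative error $\Delta'/10$.

\subsubsection{Estimating one direction}

Fix a unit vector $\theta$ and write $f=\theta^\top\Ff\theta\ge cd^{-5}$. If $C_0$ is large, the tail bound of Lemma \ref{lem:round} gives
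\[
|f-\mu(\theta)-\mu(-\theta)|\le\Delta'f/10.
\]
By Proposition \ref{prop:draw}, $\Var\xi\le O^*(1+\eta\sqrt\kappa)f^2$. A median of means therefore estimates $\mu(\pm\theta)$ to within $\Delta'f/10$, with failure probability $\ell^{-C}$, from
\[
O^*\big((1+\eta\sqrt\kappa)\Delta^{-2}\big)=O^*(n+\Delta^{-2})
\]
copies of $\xi$.

It remains to produce each copy accurately enough with $O^*(1)$ queries. Every line used passes through $2RB$, where $U\le9\kappa R^2$. By \eqref{eq:round}, the endpoints $r_t(y)$ thus lie in a known interval of length $e^{O(\ell)}$. As $\nabla U$ is $2\kappa$-Lipschitz, bisection in the directions $\pm\theta$ gives exit slopes and chord lengths to additive error $\zeta:=e^{-C\ell^2}$ with $O^*(1)$ queries.

If $\gamma\le1/d$, clip the computed slope to $[0,\bar w_{\lceil t\rceil}(y)]$, which preserves the bound on $\xi$. Each $\bar w_j$ is supported in $2RB$, and $Z\ge e^{-1}\mathrm{vol}(B)$. So the resulting bias is at most $\zeta(CR)^d$.

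If $\gamma>1/d$, clip the slope to $[0,G]$. The bias is then $O^*(\zeta\sqrt\kappa)$. Take the draws $X$ from Fact \ref{fact:lv} with accuracy $\zeta$. There are $e^{O(\ell)}$ draws in all, so they can be coupled to equal exact draws with probability $0.99$.

In both cases the bias is below $\Delta'f/10$. Adding the errors from truncation, sampling, bisection and $Z$, we obtain $f$ to relative error $\Delta'$ with $O^*(n+\Delta^{-2})$ queries.

\subsubsection{Recovering the matrix}

Algorithm \ref{alg:learn} uses $O(d^2\ell)$ directions, each with fresh randomness. So all the estimates are accurate with probability at least $2/3$. Work on this event.

Suppose $\Ff\preceq M$, as holds initially, and put $H=M^{-1/2}\Ff M^{-1/2}\preceq\Id$. Polarisation gives
\[
4H_{ij}=(e_i+e_j)^\top H(e_i+e_j)-(e_i-e_j)^\top H(e_i-e_j).
\]
Hence $|\widehat H_{ij}-H_{ij}|\le\Delta'(H_{ii}+H_{jj})/2\le\Delta'$, and $\|\widehat H-H\|\le\Delta/8$. The next iterate $M'$ therefore satisfies
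\[
\Ff\preceq M'\preceq\Ff+\tfrac\Delta4M.
\]
After $k$ rounds,
\[
\Ff\preceq M\preceq(1-\Delta/4)^{-1}\Ff+2\kappa(\Delta/4)^k\Id.
\]
Since $\Ff\succeq cd^{-5}\Id$, the right side is at most $(1+\Delta)\Ff$ when $k=\lceil C\ell\rceil$.\qed

\subsection{The Hard Targets}\label{sec:hard}

Let $p\in(0,1/8]$, and take $h$ and $b$ from Lemma \ref{lem:caps}. Set
\[
\Lambda:=2\sqrt{\log(\kappa/p)},\qquad s:=\Lambda/b=4d\Lambda\,p^{-2/(d-1)},\qquad S:=\sqrt\kappa/2.
\]
Assume in this subsection that $s\le S$. For a finite set $\Nn$ of unit vectors, define
\[
K=K(\Nn):=\{z\in(1+b)B:\ \langle u,z\rangle\le h\text{ for all }u\in\Nn\}
\]
and
\begin{equation}\label{eq:hard}
U(x):=\frac12\|x\|^2+\frac{s^2}2(\|x\|-1)_+^2+\frac{S^2}2\dist(x,K)^2.
\end{equation}
Half the squared distance to a convex set $K$ is convex, with $1$-Lipschitz gradient $x-\Pi_Kx$. Since $1+s^2+S^2\le\kappa$ and $0\in K$, we have $U\in\mathcal C_{d,\kappa}$.

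For a unit vector $\omega$, define the ray integrals
\[
\mathsf z(\omega):=\int_0^\infty e^{-U(\rho\omega)}\rho^{d-1}d\rho,\qquad\mathsf j(\omega):=\int_0^\infty\|\nabla U(\rho\omega)\|^2e^{-U(\rho\omega)}\rho^{d-1}d\rho.
\]
Let $\mathsf Z$ and $\mathsf J$ be their averages under $\sigma$, so that $\tr\Ff=\mathsf J/\mathsf Z$. A subscript $\nu$ means that $\Nn$ is a Poisson process with intensity $\nu\sigma$.

\begin{lem}\label{lem:moments}
Let $0\le\nu\le1/p$.
\begin{enumerate}
\item Always $\mathsf Z\le C$. If $\Nn=\emptyset$ then $\tr\Ff\le Cd^3s$.
\item $\EE_\nu\mathsf Z\ge c/d$ and $\EE_\nu\mathsf J\ge c(s+\nu pS/d^3)$.
\item $\Var_\nu\mathsf Z\le C\nu p^2$ and $\Var_\nu\mathsf J\le C\nu p^2d^4S^2$.
\end{enumerate}
\end{lem}

\begin{proof}
We begin with bounds that hold on every ray. Since $s\ge4d$, for $k\in\{d-2,d-1\}$,
\begin{equation}\label{eq:ray}
\int_0^\infty e^{-U/4}\rho^k\,d\rho\le1+\int_0^\infty\exp(d\,v-s^2v^2/8)\,dv\le C.
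\end{equation}
In particular $\mathsf z(\omega)\le C$.

Let $x=\rho\omega$ and $v=x-\Pi_Kx$. Since $hB\subset K\subset2B$, we have $\langle v,x\rangle\ge h\|v\|+\|v\|^2$ and $\|x\|\le2+\|v\|$. Thus $\langle v,\omega\rangle\ge h\|v\|/2$. The other two terms of $U$ are radial and nondecreasing, so $\|\nabla U\|\le2d\,\partial_\rho U$. Smoothness gives $\|\nabla U\|^2\le2\kappa U$, so $\|\nabla U\|e^{-U/2}\le\sqrt\kappa$. Integrating by parts and using \eqref{eq:ray},
\begin{equation}\label{eq:jmax}
\mathsf j(\omega)\le2d\sqrt\kappa\int_0^\infty\partial_\rho U\,e^{-U/2}\rho^{d-1}d\rho\le Cd^2S.
\end{equation}

Call $x$ \emph{remote} if $U(x)\ge\Lambda^2/2$. At a remote point,
\[
(1+\|\nabla U\|^2)e^{-U}\le C\kappa e^{-3U/4}\le C\kappa e^{-\Lambda^2/4}e^{-U/4}=Cp\,e^{-U/4}.
\]
By \eqref{eq:ray}, remote points contribute at most $Cp$ to $\mathsf z(\omega)$ and to $\mathsf j(\omega)$.

\emph{Part 1.} Let $\Nn=\emptyset$. A point that is not remote has $\|x\|<1+b$, so the last term of \eqref{eq:hard} vanishes there and $\|\nabla U\|^2\le2(1+s^2)U$. Repeating \eqref{eq:jmax} on these points gives $\mathsf J\le Cd^2s+Cp$. Also $\mathsf Z\ge e^{-1/2}/d$.

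\emph{Part 2.} Suppose that $\rho_0\ge1-1/d$, $U(\rho_0\omega)\le1$ and $U((\rho_0+a)\omega)\ge2$. Beyond the radius at which $U=2$, convexity gives $\partial_\rho U\ge1/a$. Hence
\begin{equation}\label{eq:wall}
\mathsf j(\omega)\ge\rho_0^{d-1}e^{-2}/a\ge e^{-3}/a.
\end{equation}

With probability $e^{-\nu p}\ge1/e$, no $u\in\Nn$ has $\langle u,\omega\rangle\ge h$. Then $\omega\in K$, so $\mathsf z(\omega)\ge e^{-1/2}/d$, and \eqref{eq:wall} applies with $\rho_0=1$ and $a=2/s$.

By Lemma \ref{lem:caps}, with probability at least $e^{-1}\nu p/(2d^2)$ exactly one $u\in\Nn$ has $\langle u,\omega\rangle\ge h$, and this $u$ has $\langle u,\omega\rangle\le(1+1/d)h$. Put $\rho_0=h/\langle u,\omega\rangle\in[1-1/d,1]$. Then $\rho_0\omega\in K$ and $\dist((\rho_0+a)\omega,K)\ge ah$. So \eqref{eq:wall} applies with $a=2d/S$. Adding the contributions of these two disjoint events proves part 2.

\emph{Part 3.} Add one vector $u$ to $\Nn$, and call the new potential $U'\ge U$. The two potentials and their gradients agree at $x$ unless $\langle u,\Pi_Kx\rangle>h$. Suppose this inequality holds. If $\dist(x,K)>b$, then $x$ is remote for both potentials, because $Sb\ge\Lambda$. Otherwise
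\[
\frac{\langle u,x\rangle}{\|x\|}\ge\frac{h-b}{1+2b}\ge h-4b,
\]
and such directions have measure at most $ep$ by Lemma \ref{lem:caps}. Using \eqref{eq:ray} and \eqref{eq:jmax} on these directions, and the bound for remote points on the others,
\[
|\mathsf Z'-\mathsf Z|\le Cp,\qquad|\mathsf J'-\mathsf J|\le Cpd^2S.
\]
Now apply the Poincar\'e inequality for Poisson processes \cite[Theorem 18.7]{lp}, which states that
\[
\Var_\nu f\le\nu\int\EE_\nu\big(f(\Nn\cup\{u\})-f(\Nn)\big)^2\,\sigma(du).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:tv}
Suppose an algorithm makes at most $Q$ queries to \eqref{eq:hard}, where a query at $x$ may even return the restriction of $U$ to $x+\frac b2B$. Then the laws of its output under intensities $\nu$ and $\nu'$ are at total variation distance at most $|\sqrt\nu-\sqrt{\nu'}|\sqrt{epQ}$.
\end{lem}

\begin{proof}
By conditioning on the random seed we may assume that the algorithm is deterministic. Let $x_i$ be its queries on input $\Nn$, let $z_i=\Pi_Kx_i$, and define the \emph{explored set}
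\[
\Rr(\Nn):=\bigcup_i\{u:\ \langle u,z_i\rangle\ge h-b\}.
\]
Since $\|z_i\|\le1+b$, Lemma \ref{lem:caps} gives $\sigma(\Rr(\Nn))\le epQ$.

We claim that if $\Nn'$ agrees with $\Nn$ on $\Rr(\Nn)$, then the two runs are identical and $\Rr(\Nn')=\Rr(\Nn)$. Suppose by induction that both runs reach the query $x_i$. Constraints from outside $\Rr(\Nn)$ hold throughout $z_i+bB$, so $K(\Nn)$ and $K(\Nn')$ coincide on that ball. For $x\in x_i+\frac b2B$, the point $\Pi_{K(\Nn)}x$ lies in $z_i+\frac b2B$. It is therefore a local minimiser of $\|x-\cdot\|$ on $K(\Nn')$, and by convexity a global one. So the two projections, and the two potentials, agree on $x_i+\frac b2B$. This proves the claim.

Put $\Aa:=\Nn\cap\Rr(\Nn)$. By the claim, $\Aa$ determines the output and $\Rr(\Aa)=\Rr(\Nn)$. Conversely, if $\Aa\subset\Rr(\Aa)$ and $\mathcal B\cap\Rr(\Aa)=\emptyset$, the claim gives $\Rr(\Aa\cup\mathcal B)=\Rr(\Aa)$. So each $\Nn$ splits in exactly one way as $\Aa\cup\mathcal B$ with these two properties.

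The Poisson process has density $e^{-\nu}\nu^{|\Nn|}$ with respect to the measure $\sum_k\sigma^{\otimes k}/k!$ on finite sets. Integrating out $\mathcal B$, the density of $\Aa$ with respect to the same measure is
\[
q_\nu(\Aa)=\nu^{|\Aa|}e^{-\nu\sigma(\Rr(\Aa))}\,\mathbf 1_{\Aa\subset\Rr(\Aa)},
\]
with the convention $0^0=1$. Therefore
\[
\sqrt{q_\nu q_{\nu'}}=q_{\sqrt{\nu\nu'}}\exp\Big(-\tfrac12(\sqrt\nu-\sqrt{\nu'})^2\sigma(\Rr(\Aa))\Big).
\]
The squared total variation distance is at most $1-(\int\sqrt{q_\nu q_{\nu'}})^2\le(\sqrt\nu-\sqrt{\nu'})^2epQ$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} Part 2}\label{pf:lower}

Choose a large constant $C_1$ and then a large constant $C_2$. In Section \ref{sec:hard} take
\[
p:=\frac1{C_2d^{10}n},\qquad\nu_*:=\frac{C_1d^6s}{pS}.
\]
By \eqref{eq:balance}, $s=O^*(1/\eta)$. If $C_1d^6s>S$, then $\eta\sqrt\kappa=O^*(1)$. In that case $n=O^*(\Delta^{-2})$ and the claimed bound is trivial. So assume $C_1d^6s\le S$. Then $s\le S$ and $\nu_*\le1/p$.

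\subsubsection{The Fisher information tracks the intensity}

We have $s/p\ge p^{-(d+1)/(d-1)}\ge C_2d^{10}\sqrt\kappa/\Delta^2$, and so $\nu_*\ge C_1C_2d^{16}/\Delta^2$. For $\nu\le\nu_*$, Lemma \ref{lem:moments} gives
\[
\frac{\Var_\nu\mathsf J}{(\EE_\nu\mathsf J)^2}\le\frac{C\nu_*p^2d^4S^2}{s^2}=\frac{CC_1^2d^{16}}{\nu_*}\le\frac{CC_1}{C_2}\Delta^2,\qquad\frac{\Var_\nu\mathsf Z}{(\EE_\nu\mathsf Z)^2}\le\frac{Cd^2}{\nu_*}\le\frac C{C_2}\Delta^2.
\]
Let $\phi(\nu):=\log(\EE_\nu\mathsf J/\EE_\nu\mathsf Z)$. If $C_2/C_1$ is large, Chebyshev's inequality shows that under each intensity $\nu\le\nu_*$,
\begin{equation}\label{eq:conc}
|\log\tr\Ff-\phi(\nu)|\le\Delta\quad\text{with probability at least }0.99.
\end{equation}

By Lemma \ref{lem:moments}, $\phi(0)\le\log(Cd^3s)$ and $\phi(\nu_*)\ge\log(cC_1d^3s)$. So $\phi(\nu_*)-\phi(0)\ge20$ if $C_1$ is large. Let $k=\lceil1/\Delta\rceil\le2/\Delta$ and $\nu_i=(i/k)^2\nu_*$ for $0\le i\le k$. Then some $i$ has
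\[
\phi(\nu_{i+1})-\phi(\nu_i)\ge10\Delta.
\]

\subsubsection{Complexity result}

Suppose an algorithm achieves \eqref{eq:good} with $Q$ queries. When it succeeds, $|\log\tr\widehat\Ff-\log\tr\Ff|\le2\Delta$. With \eqref{eq:conc}, this gives $|\log\tr\widehat\Ff-\phi(\nu)|\le3\Delta$ with probability at least $0.65$ under intensity $\nu$.

These events are disjoint for $\nu_i$ and $\nu_{i+1}$. So the two laws of the output are at total variation distance at least $0.3$. Lemma \ref{lem:tv} now gives $0.09\le epQ\nu_*/k^2$, that is,
\[
Q\ge\frac{c}{\Delta^2\nu_*p}=\frac{cS}{C_1d^6s\Delta^2}=\Omega^*\Big(\frac{\eta\sqrt\kappa}{\Delta^2}\Big)=\Omega^*(n).
\]

For the last statement of the theorem, note that $Q_\Ff\ge1$, since no output is good for both $\Ff=\Id$ and $\Ff=4\Id$. So the additive terms can be absorbed when $\Delta=1/2$.\qed

\subsection{Proof of Theorem \ref{thm:coarse}}\label{pf:coarse}

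Since $A\ge1$, we may assume that $Q\le\kappa$. Take $\nu=C_3d^{10}$ with $C_3$ large, and $p=1/(100\nu Q)$. Then $s=O^*(Q^{2/(d-1)})$. If $s>S$, the claim again follows from $A\ge1$. So assume $s\le S$.

Lemma \ref{lem:moments} gives $\Var_\nu\mathsf J/(\EE_\nu\mathsf J)^2\le Cd^{10}/\nu$ and $\mathsf Z\le C$. Hence, under intensity $\nu$, with probability at least $0.65$,
\[
\hat f\ge\tr\Ff\ge\frac{cS}{d^3Q}.
\]
Under intensity $0$, we have $\hat f\le CAd^3s$ with probability at least $2/3$. By Lemma \ref{lem:tv}, this event has probability at least $2/3-\sqrt{e/100}>1/2$ under intensity $\nu$. The two events must intersect, so
\[
A\ge\frac{cS}{d^6Qs}=\Omega^*\big(\sqrt\kappa\,Q^{-(d+1)/(d-1)}\big).
\]
This proves the theorem.\qed

\begin{remark}
Convolve \eqref{eq:hard} with a smooth symmetric probability density supported in $\zeta B$, where $\zeta<b/2$, and subtract the value at the origin. The result is $C^\infty$, and it lies in $\mathcal C_{d,\kappa}$ because $U$ is quadratic near the origin. All of its derivatives at $x$ are determined by $U$ on $x+\frac b2B$, so Lemma \ref{lem:tv} still applies. The potential changes by at most $\kappa\zeta^2$ and its gradient by at most $\kappa\zeta$. So the relative change in $\tr\Ff$ tends to zero with $\zeta$, uniformly in $\Nn$. Both proofs therefore go through for $C^\infty$ potentials and derivative queries of every order.
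\end{remark}

\subsection{Proof of Proposition \ref{prop:samples}}\label{pf:samples}

\emph{Part 1.} Since $\Ff\succeq\Id$, we have $L_\Ff\le\kappa$. Change coordinates so that $\Ff=\Id$ and $0\preceq\nabla^2U\preceq L_\Ff\Id$. Integration by parts gives
\[
\EE_\pi\|\nabla U\|^4=\EE_\pi\big[\|\nabla U\|^2\tr\nabla^2U+2\nabla U^\top\nabla^2U\,\nabla U\big]\le d(d+2)L_\Ff.
\]
So the expected squared Frobenius norm of $\widehat\Ff-\Id$ is at most $d(d+2)L_\Ff/N$. Apply Markov's inequality.

\emph{Part 2.} Let $\tau=\sqrt{\kappa-1}$ and $a=\sqrt{2\log(\tau/16)}$. For $\beta\in\{\tau,\tau/16\}$, let $\pi_\beta$ have potential
\[
U_\beta(x)=\tfrac12\|x\|^2+\tfrac12\beta^2(x_1-a)_+^2.
\]
As $\kappa\to\infty$ we have $a\to\infty$ and $a/\beta\to0$, and therefore
\[
\pi_\beta(x_1>a)\sim\frac{e^{-a^2/2}}{2\beta}=\frac8{\tau\beta}.
\]
Thus $\Ff_{11}=1+\beta^2\pi_\beta(x_1>a)$ tends to $9$ when $\beta=\tau$, and to $3/2$ when $\beta=\tau/16$. For large $\kappa$, no output is good for both targets.

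On $\{x_1\le a\}$ the two potentials agree, and so do the two conditional laws. The laws of the data are therefore within $(128+o(1))N/\kappa$ in total variation. This must be at least $1/3$, which gives $N\ge\kappa/400$ for large $\kappa$.

\emph{Part 3.} Use $\pi_\tau$. Its covariance tends to $\Id$ and its Fisher matrix to $\mathrm{diag}(9,1,\dots,1)$. Let $Y_1,\dots,Y_N$ be IID from $\pi_\tau$. Set $X_1=Y_1+\sqrt N\varepsilon e_1$ and $X_t=Y_t$ for $t\ge2$. This sample is $\sqrt N\varepsilon$-approximately IID. As $N\to\infty$,
\[
\widehat\Ff_{11}\ge\frac1N\,\partial_1U_\tau(X_1)^2\longrightarrow\kappa^2\varepsilon^2=25\quad\text{in probability}.
\]
A good estimate would have $\widehat\Ff_{11}\le\frac32\Ff_{11}\le15$.\qed

\end{document}
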